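\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\begin{document}

\title{Short Proofs and a Correction for Offline and Online Smart-phone Crowd-sourcing Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the crowd-sourcing auction SMART of Subramanian, Sai Kanth and Vaze. Their main result asserts that it is computationally efficient, individually rational, profitable and truthful, and that it earns at least as much as the greedy auction M-Sensing. This cannot be proved as stated: SMART is not truthful, even with three users and linear task values. We give short proofs of the other four assertions, assuming submodular values for profitability, which can fail otherwise. For submodular values, we then show that a simpler auction, TRIM, has all five properties with the same running time bound, and can beat M-Sensing by an unbounded factor. The online version of SMART is not truthful either. Changing its payment rule makes it truthful, while keeping its winners and, for submodular values, its other guarantees.
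\end{abstract}

\section{Introduction}

In smart-phone crowd-sourcing, a platform buys sensing tasks from users whose costs are private. The purchase is a reverse auction, held either \emph{offline}, with all bids in hand, or \emph{online}, with a final answer to each user on arrival. The auction should be computationally efficient, individually rational, profitable and truthful.

Yang et al.\ \cite{Yang} obtained these four properties offline with M-Sensing, which selects users greedily and pays each its critical bid. Deng et al.\ \cite{Deng} obtain them for a wide class of greedy rules with submodular values. Subramanian, Sai Kanth and Vaze \cite{SKV} proposed SMART, which revises the outcome of M-Sensing by repricing, removing and replacing users. Their main result \cite[Lemmas 1--5]{SKV} is that SMART has the four properties and a fifth: its platform utility is never below that of M-Sensing. They also claim the four properties for an online version \cite[Lemmas 6--9]{SKV}. We know of no other proof of these claims, and of no earlier correction.

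In this paper, we show that both truthfulness claims are false. We therefore do not prove the main result as stated. We prove the following instead.
\begin{itemize}
\item SMART has the other four properties, with profitability under submodular values. Each step of its winner selection phase is a second-price auction \cite{Vickrey} for one place in the winning set. This observation replaces the case analyses and the induction over replacements in \cite{SKV}.
\item For submodular values, all five properties hold for a simpler auction, TRIM, which lowers prices and removes users but never replaces them.
\item Such a change is unavoidable. No deterministic auction with the five properties always selects the same users as SMART, or always earns as much as SMART.
\item Online, it is enough to change the payment rule.
\end{itemize}

The proofs are self-contained, but several ingredients are known. Lemma~\ref{entry} is in substance the analysis of greedy critical bids in \cite{Yang,Deng}. Obtaining truthfulness from bid-independent prices is standard \cite{Myerson,Goldberg}. The idea of capping a greedy payment by a marginal value comes from \cite{SKV}, as does the stepwise comparison with M-Sensing. Our online profitability proof condenses theirs.

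\section{System Model}

There are $m$ tasks and a set $U$ of $n$ users. User $i$ performs a fixed task set $\tau_i$, has a private cost $c_i\ge0$, and bids $b_i\ge0$. A set $A$ of users has value $v(A)=\chi(\bigcup_{i\in A}\tau_i)$, where $\chi(\emptyset)=0$. The marginal value of $i\notin A$ is $v_i(A)=v(A\cup\{i\})-v(A)$. As in \cite{SKV}, computing one marginal value is taken to cost $O(m)$ time.

The values are \emph{submodular} if
\begin{equation}\label{sub}
v_i(B)\le v_i(A)\quad\text{for all } A\subseteq B,\ i\notin B.
\end{equation}
This holds when $\chi$ is linear, that is, a sum of non-negative task values. It is also implicit in \cite{SKV}, where $v_i(A)$ is identified with the value of the tasks of $i$ not covered by $A$, and $\chi$ is treated as monotone. We say explicitly where \eqref{sub} is used.

All auctions here are deterministic. An auction selects winners $T$ and pays $p_i$ to each $i\in T$. A winner has utility $p_i-c_i$, and a loser is unpaid and has utility $0$. The platform utility is $u(T)=v(T)-\sum_{i\in T}p_i$, so that
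\begin{equation}\label{contrib}
u(A\cup\{i\})=u(A)+\big(v_i(A)-p_i\big).
\end{equation}
We call the last bracket the \emph{contribution} of $i$. The four properties are as follows.
\begin{itemize}
\item \emph{Computational efficiency:} the running time is polynomial.
\item \emph{Individual rationality:} $p_i\ge b_i$ for every winner.
\item \emph{Profitability:} $u(T)\ge0$.
\item \emph{Truthfulness:} bidding $c_i$ maximizes the utility of user $i$, whatever the others bid.
\end{itemize}

We use two elementary facts, with the other bids held fixed.

\emph{(T1)} Suppose each user $i$ faces a price $q_i$ independent of $b_i$, wins if $b_i<q_i$, loses if $b_i>q_i$, and is paid $q_i$ on winning. Then the auction is truthful. Indeed, every bid yields $q_i-c_i$ or $0$, and bidding $c_i$ yields the larger.

\emph{(T2)} In a truthful, individually rational auction, a user who wins with bid $x$ also wins with any bid $c<x$, and is then paid at least $x$. Otherwise, with cost $c$, it would gain by bidding $x$.

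\section{Offline Case}

\subsection{Design of the Mechanism}

All three offline auctions are built from one operation. In a \emph{round at $A$}, each user $i\notin A$ has the \emph{score} $v_i(A)-b_i$. The highest positive score wins, with ties broken in a fixed order. If no score is positive, nobody wins. The \emph{second price} of $i$ is
\begin{equation}\label{price}
\pi_i(A)=v_i(A)-\max\Big\{0,\max_{j\notin A\cup\{i\}}\big(v_j(A)-b_j\big)\Big\},
\end{equation}
where an empty maximum is $-\infty$. It is independent of $b_i$ and at most $v_i(A)$. However ties are broken,
\begin{equation}\label{round}
b_i<\pi_i(A)\ \Rightarrow\ i\text{ wins at }A\ \Rightarrow\ b_i\le\pi_i(A).
\end{equation}

A \emph{greedy run} repeatedly holds a round at its current set and adds the winner, until nobody wins. The run from $\emptyset$ produces the \emph{screened set} $S$.

For a user $i$, let $\emptyset=G_0\subset\dots\subset G_K$ be the successive sets of the greedy run on $U\setminus\{i\}$. Put
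\[
e_k=\pi_i(G_k),\qquad \beta_i=\max_{0\le k\le K}e_k,
\]
and let $r$ be the last index with $e_r=\beta_i$. These quantities depend on $i$, but not on $b_i$. \emph{M-Sensing} selects $S$ and pays $\beta_i$ to each $i\in S$.\footnote{This is also the definition of $\beta_i$ in the text of \cite{SKV}. The User Entry Payment routine printed there has a slightly different stopping test. It returns the same values in all our counterexamples.} \emph{SMART} revises this outcome as follows.

\begin{center}
\begin{tabular}{r p{0.82\columnwidth}}
\hline
& \textbf{SMART} (restated from \cite{SKV})\\
\hline
1 & Set $T\leftarrow S$, and $p_i\leftarrow\beta_i$ for $i\in S$.\\
2 & For each $i\in S$ in order of entry, hold a round at $A=T\setminus\{i\}$, with ties favoring $i$.\\
& \quad If $i$ wins: $p_i\leftarrow\min\{\beta_i,\pi_i(A)\}$.\\
& \quad If $j\ne i$ wins: $T\leftarrow A\cup\{j\}$, $p_j\leftarrow\pi_j(A)$.\\
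& \quad If nobody wins: $T\leftarrow A$.\\
3 & For each $i\in T$ in turn, delete $i$ if $v_i(T\setminus\{i\})\le p_i$.\\
\hline
\end{tabular}
\end{center}

To match this with the pseudocode of \cite{SKV}, note that its quantity $\gamma_j$ satisfies $\min\{\gamma_j,v_j(A)\}=\pi_j(A)$, and that $b_i\le\beta_i$ for $i\in S$ (Lemma~\ref{entry}). Its Conds.\ 1.1 and 1.3 are then the case where $i$ wins. Cond.\ 1.2 and the first branch of Cond.\ 2 are the case where another user wins. The remaining branch is the case where nobody does.

Our auction \emph{TRIM} instead caps the highest entry price of a user by its marginal value over the users who would follow it.

\begin{center}
\begin{tabular}{r p{0.82\columnwidth}}
\hline
& \textbf{TRIM}\\
\hline
1 & For each $i\in S$, let $L_i$ be the set of users added by the greedy run from $G_r\cup\{i\}$, and put\\
& \quad $q_i=\max\big\{e_0,\dots,e_{r-1},\ \min\{\beta_i,v_i(L_i)\}\big\}$.\\
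2 & Select each $i\in S$ with $b_i\le q_i$, and pay it $q_i$.\\
\hline
\end{tabular}
\end{center}

The same formula defines $q_i$ for $i\notin S$, although it need not be computed. In all cases $q_i\le\beta_i$. We write $u_{\rm M}$, $u_{\rm SMART}$ and $u_{\rm TRIM}$ for the three platform utilities on the same bids.

\subsection{Walk Through Examples}

\emph{Example 1 (SMART).} Tasks $t_1,t_2,t_3$ have linear values $9,9,5$, and
\[
\tau_1=\{t_1,t_2\},\quad \tau_2=\{t_1,t_3\},\quad \tau_3=\{t_2,t_3\}.
\]
Any two users have value $23$. Let $D$ be the set of bid vectors $(a,x,y)$ with $a\le4$ and $x,y\in(0,a)$. Users 2 and 3 are symmetric, so take $x\le y$, with user 2 preferred in a tie.
\begin{itemize}
\item User 1 is screened first, since $18-a>14-x$. User 2 follows, and $S=\{1,2\}$.
\item The entry prices $(e_0,e_1,e_2)$ are $(4+x,y,0)$ for user 1 and $(a-4,y,0)$ for user 2. So $\beta_1=4+x$ and $\beta_2=y$.
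\item At $A=\{2\}$, user 3 scores $9-y$ and user 1 scores $9-a$. User 3 replaces user 1 and is paid $a$.
\item At $A=\{3\}$, user 2 wins and is paid $\min\{y,a\}=y$.
\item Step 3 deletes nobody, as both marginal values are $9$.
\end{itemize}
Thus SMART selects $\{2,3\}$ throughout $D$, and for $x\le y$,
\begin{equation}\label{ex}
u_{\rm SMART}=23-a-y,\qquad u_{\rm M}=19-x-y.
\end{equation}
Of the two winners, the higher bidder is paid more.

\emph{Example 2 (TRIM).} Take $2d$ tasks of linear value $2$ each, where $d\ge3$. User $0$ performs $t_1,\dots,t_d$, and user $j$ performs $t_j$ and $t_{d+j}$, for $1\le j\le d$. All bids are $1$. Everyone is screened, user $0$ first.

User $0$ has $e_k=2(d-k)-3$ for $k<d$, and $e_d=0$. Hence $\beta_0=2d-3$, $r=0$, $L_0=\{1,\dots,d\}$ and $q_0=0$. Every other user has entry prices $5-2d,1,\dots,1,2$, so $\beta_j=q_j=2$. TRIM drops user $0$ and still obtains the full value $4d$. This gives $u_{\rm TRIM}=2d$, whereas $u_{\rm M}=3$.

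\subsection{Properties of the Algorithms}

\begin{thm}\label{main}
For arbitrary $\chi$, SMART and TRIM run in $O(nm^3)$ time and are individually rational, TRIM is truthful, and $u_{\rm SMART}\ge u_{\rm M}$. For submodular values, also $u_{\rm TRIM}\ge u_{\rm M}\ge0$, so both auctions are profitable.
\end{thm}

The theorem is the conjunction of Lemmas~\ref{time}--\ref{truth}. We first locate the point at which a user is screened.

\begin{lem}\label{entry}
If $b_i<\beta_i$, then $i\in S$. If $i\in S$, then the users screened before $i$ form a set $G_k$ with $k\le r$, and $b_i\le e_k\le\beta_i$.
\end{lem}
\begin{IEEEproof}
Until $i$ wins a round, screening follows $G_0,G_1,\dots$. By \eqref{round}, it cannot pass over $i$ at $G_l$ if $b_i<e_l$, which proves the first claim. If $i$ wins at $G_k$, then \eqref{round} gives $b_i\le e_k$, and $e_l\le b_i$ for all $l<k$. So the last maximizing index $r$ is at least $k$.
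\end{IEEEproof}

\begin{lem}\label{time}
SMART and TRIM run in $O(nm^3)$ time.
\end{lem}
\begin{IEEEproof}
A round costs $O(nm)$. Its winner has positive marginal value and so covers a new task. Hence a greedy run has at most $m+1$ rounds, and $|S|\le m$. After screening, each auction uses at most two runs and one further round per user of $S$.
\end{IEEEproof}

\begin{lem}\label{ir}
SMART and TRIM are individually rational.
\end{lem}
\begin{IEEEproof}
For TRIM this is the selection rule. For SMART, we have $\beta_i\ge b_i$ on $S$ by Lemma~\ref{entry}, and $\pi_j(A)\ge b_j$ for the winner of any round by \eqref{round}.
\end{IEEEproof}

\begin{lem}\label{util}
We have $u_{\rm SMART}\ge u_{\rm M}$. Under \eqref{sub}, also $u_{\rm M}\ge0$ and
\begin{equation}\label{gain}
u_{\rm TRIM}\ge u_{\rm M}+\sum_{i\in S}(\beta_i-q_i).
\end{equation}
\end{lem}
\begin{IEEEproof}
\emph{SMART.} After Step 1 the utility is $u_{\rm M}$. Before its round in Step 2, user $i$ contributes $v_i(A)-\beta_i$, which is at most its score. If $i$ wins, its payment does not rise. If another user wins, then by \eqref{price} that user contributes at least the score of $i$. If nobody wins, the score of $i$ is at most $0$. So by \eqref{contrib} no round lowers the utility. Step 3 deletes only non-positive contributions.

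\emph{M-Sensing.} For $i\in S$, Lemma~\ref{entry} and \eqref{sub} give $\beta_i=e_r\le v_i(G_r)\le v_i(G_k)$. The last term is the value that $i$ added when it was screened, and these values sum to $v(S)$.

\emph{TRIM.} Start from $S$ with payments $q_i$, whose utility is the right side of \eqref{gain}. Delete the users with $b_i>q_i$ in order of entry. Such a user has $b_i>e_l$ for all $l<r$, so by Lemma~\ref{entry} it was screened at $G_r$. Thus $L_i$ is exactly the set of users screened after $i$, and all of them are still present. Also $\min\{\beta_i,v_i(L_i)\}\le q_i<b_i\le\beta_i$ forces $v_i(L_i)\le q_i$. By \eqref{sub}, the deleted contribution is at most $v_i(L_i)-q_i\le0$.
\end{IEEEproof}

\begin{lem}\label{truth}
TRIM is truthful.
\end{lem}
\begin{IEEEproof}
The price $q_i$ comes from one run that omits $i$ and one that starts with $i$ already chosen, so it is independent of $b_i$. If $b_i<q_i\le\beta_i$, then $i\in S$ by Lemma~\ref{entry}, and $i$ wins. If $b_i>q_i$, it loses. Apply (T1).
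\end{IEEEproof}

This completes the proof of Theorem~\ref{main}.

\begin{rem}
If $b_i<\beta_i$ for all $i\in S$, then each screened user contributes strictly less than its score just before its round. The proof then gives $u_{\rm SMART}>u_{\rm M}$, unless Step 2 keeps every screened user at the payment $\beta_i$.
\end{rem}

\begin{rem}
SMART can be unprofitable without \eqref{sub}. Take two tasks worth $2$ each and $10$ together. For each task, let two users perform that task alone, bidding $1$ and $7$. Both low bidders are screened, with entry prices $1,7,0$. SMART keeps both and pays each $7$, so its utility is $-4$.
\end{rem}

Next, we show why the truthfulness claim has to be made for a different auction.

\begin{thm}\label{false}
For the three users of Example 1, the following hold.
\begin{enumerate}
\item[(a)] SMART is not truthful.
\item[(b)] Any truthful, individually rational auction with the same winners as SMART throughout $D$ earns less than M-Sensing at the bids $(4,1,2)$.
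\item[(c)] No deterministic, truthful, individually rational auction earns at least $u_{\rm SMART}$ throughout $D$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) Let $b_1=4$, $b_3=2$ and $c_2=1$. By Example 1, user 2 is paid $2$ if it bids $1$, and $4$ if it bids $3$.

(b) At $(4,1,2)$, either of users 2 and 3 would still win after raising its bid to any value below $4$. By (T2), each is paid at least $4$. The utility is at most $15$, while $u_{\rm M}=16$ by \eqref{ex}.

(c) Suppose there is such an auction, and consider $(a,x,y)\in D$. We treat $x\le y$, the other case being symmetric. Fewer than two users yield at most $18-a<23-a-y$. So the auction selects at least two users, and pays at most $a+y$ in total.

Suppose user 1 wins, and fix $a'\in(y,a)$. At $(a',x,y)$ it is paid at least $a$ by (T2), which leaves less than $y$ for users 2 and 3 together. If $x=y$, this contradicts individual rationality. Hence user 1 never wins in $D$ when $b_2=b_3$, and so user 2 wins at $(a',y,y)$. If $x<y$, then by (T2) user 2 is paid at least $y$ at $(a',x,y)$, again a contradiction.

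The auction therefore selects $\{2,3\}$ throughout $D$. As in (b), it earns at most $15$ at $(4,1,2)$, where SMART earns $17$.
\end{IEEEproof}

\subsection{Discussion}

The proof of \cite[Lemma 5]{SKV} infers that a user who bids above $\beta_i$, and so is not screened, cannot win. Such a user can return as a replacement, at a higher price.

Forbidding replacements does not by itself give a proof of truthfulness. The usual way to compose two selection stages requires that a survivor of the first cannot influence who else survives \cite{Kempe}, and greedy screening lacks this property. TRIM avoids the difficulty by looking ahead from the position $r$, which does not depend on the user's bid.

TRIM does not match every gain of SMART, as Theorem~\ref{false} shows it cannot. It does recover most of the gain in the walk through example of \cite{SKV}. There $\beta_1=15$, $r=0$ and $v_1(L_1)=9$, so by \eqref{gain} TRIM improves on M-Sensing by at least $6$, against $7$ for SMART.

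\section{Online Scenario}

Users now arrive one at a time, in an arbitrary order that does not depend on the bids.

\subsection{ONLINE-SMART and ONLINE-MAX}

ONLINE-SMART \cite{SKV} rejects the first $k$ users, for a fixed $k$, and takes the winners of SMART among them as a reference set $R$. It starts with $T=\emptyset$. Each later user $i$ faces the following \emph{offers}:
\begin{itemize}
\item an addition offer $v_i(R)$, provided $|R|<m$;
\item for each $j\in R\setminus T$, a replacement offer
\begin{equation}\label{offer}
v_i(R\setminus\{j\})-\big(v_j(R\setminus\{j\})-b_j\big).
\end{equation}
\end{itemize}
If there is an addition offer above $b_i$, the user joins $R$ and $T$ and is paid that offer. Failing this, if the best replacement offer exceeds $b_i$, the user takes the place of the corresponding $j$ in $R$, joins $T$, and is paid that offer. Otherwise it is rejected. A cleaning pass then examines each $j\in R\setminus T$ in turn, and deletes it if $v_j(R\setminus\{j\})<b_j$.

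\emph{ONLINE-MAX} differs in one respect: each winner is paid the largest of its offers. These payments do not affect $R$ or $T$, so the two auctions have the same winners.

\subsection{Properties of the Mechanism}

\begin{thm}
For submodular values, both online auctions run in $O(nm^3)$ time and are individually rational and profitable. ONLINE-MAX is truthful. ONLINE-SMART is not truthful when $2\le k<n$, even for linear values.
\end{thm}
\begin{IEEEproof}
\emph{Efficiency.} By construction, $T\subseteq R$ and $|R|\le m$. After one call to SMART, each arrival needs $O(m)$ marginal values.

\emph{Individual rationality.} A winner is paid an offer that exceeds its bid.

\emph{Profitability.} At each arrival, $v_j(R\setminus\{j\})\ge b_j$ for all $j\in R\setminus T$. Indeed, $j$ passed this test in the last cleaning pass, or a stronger one in Step 3 of SMART, and by \eqref{sub} later deletions preserve it. So \eqref{offer} is at most $v_i(R\setminus\{j\})$. Both $R$ and $R\setminus\{j\}$ contain $T$, so by \eqref{sub} every offer is at most $v_i(T)$. Each winner thus makes a non-negative contribution on joining $T$.

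\emph{Truthfulness of ONLINE-MAX.} The first $k$ users, and users with no offer, lose whatever they bid. Any other user wins exactly when its bid is below its largest offer, which is independent of that bid. Apply (T1).

\emph{Failure for ONLINE-SMART.} Let $t_1,t_2$ have linear values $10,2$. User $i$ performs both, at cost $1$. Every other user performs only $t_1$ and bids $5$. If $i$ arrives after the first $k$ users, it finds $T$ empty and a single user in $R$. Its addition offer is $2$, and its replacement offer is $12-(10-5)=7$. It is paid $2$ if it bids $1$, and $7$ if it bids $3$.
\end{IEEEproof}

\subsection{Discussion}

The gap in \cite[Lemma 9]{SKV} parallels the offline one: a user who bids too much to be added can still be accepted as a replacement. It does not help that users are unaware of their arrival times. In our example, bidding $3$ is as good as bidding $1$ in the first $k$ positions, and better in all the others.

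\section{Conclusion}

Reading SMART as a sequence of second-price rounds gives short proofs of its running time, its individual rationality, its advantage over M-Sensing and, for submodular values, its profitability. SMART and ONLINE-SMART are not truthful. For submodular values, TRIM has the five properties claimed for the former, and ONLINE-MAX has the four claimed for the latter. We have not addressed the approximation and competitive ratios, which \cite{SKV} also leaves open.

\end{document}
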